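# Galerkin PGD Without Symmetrization for Non-Symmetric Elliptic Problems With One Affine Parameter and a Separable Load

Claude

*Autonomous unpublished manuscript*

We ask whether a non-symmetric parametric elliptic problem must be symmetrized in order to obtain near-optimal low-rank approximations. The answer is negative for uniformly coercive operators that are affine in one scalar parameter, when the load is a single tensor product. In this class, the unsymmetrized Galerkin equations of the proper generalized decomposition (PGD) have solutions of every rank $k$ below that of the exact solution. The error of each of them is at most $\kappa^3$ times the best rank-$k$ error, where $\kappa$ is the ratio of the continuity and coercivity constants. The power iteration may fail to converge. Nevertheless, after $1+11\kappa\log k$ sweeps from any $k$ snapshots its iterates are quasi-optimal, with a much larger constant that still depends only on $\kappa$. For convection–diffusion with a non-negative convection form and Péclet numbers in a compact subinterval of $(0,\infty)$, the standard rank-one PGD converges geometrically, however strong the convection. For skew-symmetric convection and parametric weights of full support, we obtain a formula for the asymptotic rate. It shows that our rate bound is sharp, and that the expansion can diverge if the wind reverses within the parameter range.

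**Keywords: proper generalized decomposition, non-symmetric problems, quasi-optimality, power iteration, orthogonal polynomials**

## 1 INTRODUCTION

The subject of this study is the PGD of parametric elliptic problems whose operator is not symmetric. For a symmetric operator each mode minimizes an energy, and the convergence theory rests on this fact [1–3]. For a non-symmetric operator the Galerkin equations that define a mode still make sense and are in common use [4, 5], but they no longer come from a minimization problem.

In [6], it is shown that these equations may have no non-zero solution, even when the antisymmetric part is arbitrarily small. Among the methods reviewed there, those with a general convergence proof all minimize a residual. In [7], the residual is measured in an ideal norm, which leads to quasi-best approximations. In [8], Chacón Rebollo, Gómez Mármol and Sánchez Muñoz construct a parameter-dependent symmetrization whose modes are optimal in a prescribed norm. Their targeted-norm (TN) method applies the inverse of the adjoint operator at every value of the parameter.

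Our question comes from Test 2 of [8], a convection–diffusion problem with Péclet number in $[2.5,50]$. The standard PGD, included there for comparison, converged despite the strong asymmetry. However, it needed 94 modes where the TN method needed 12. Why does it converge, and is symmetrization necessary to close this gap?

The closest earlier work concerns matrix equations, since a one-parameter affine problem is a generalized Sylvester equation. Galerkin residuals on rational Krylov spaces are represented by rational functions in [9, 10]. Interpolation points that coincide with mirrored Ritz values are related to the ADI method in [11] and, for symmetric equations, to energy-optimal low-rank solutions in [12]. The algebra of Section 3 is a parametric form of these ideas. Orthogonality relations of the same type govern the rational approximation of Markov functions [13]. Greedy rank-one updates for symmetric Lyapunov equations are analyzed in [14], and critical points of low-rank quadratic problems close to the identity in [15]. A priori rates for snapshot spaces of symmetric one-parameter problems are given in [16, 17], and bounds on singular values in [18]. To our knowledge, no earlier result compares every Galerkin mode of a non-symmetric problem with the best approximation of the same rank.

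We consider coercive operators that are affine in one parameter, with a separable load (**Section 2**). We prove that Galerkin modes exist (**Section 3**), and that all of them are quasi-optimal with a constant independent of the rank (**Section 4**). This is a Céa lemma on the nonlinear set of rank-$k$ tensors. It requires neither normality nor a small antisymmetric part.

For convection–diffusion with a non-negative convection form and positive Péclet numbers, we prove that deflation converges at a rate depending only on the rank and the parameter range (**Section 5**). For skew-symmetric convection, the rank-one PGD turns out to follow the dynamics of steepest descent found by Akaike [19]. This accounts for its slowness in that case, and yields divergence under wind reversal (**Section 6**).

We then analyze the power iteration for modes of arbitrary rank (**Section 7**), and return to the test problem of [8] (**Section 8**).

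## 2 ONE-PARAMETER PROBLEMS AND GALERKIN MODES

Let $H$ be a real separable Hilbert space, identified with its dual. Let $\mu$ be a finite Borel measure, possibly discrete, on $\Gamma=[\gamma_-,\gamma_+]$, with $\gamma_-<\gamma_+$. We write $\|\cdot\|$ for the norms of $H$, $L^2_\mu(\Gamma)$ and $L^2_\mu(\Gamma;H)$, and use bold letters for elements of the last space. We consider

$$A(\gamma)\mathbf u(\gamma)=\mathbf f(\gamma),\qquad A(\gamma)=A_0+\gamma A_1,\qquad \mathbf f=g\otimes f,\tag{1}$$

where $g\in L^2_\mu(\Gamma)$, $f\in H$, and $A_0,A_1$ are bounded operators. We assume that, for some $\alpha,\beta>0$,

$$(A(\gamma)v,v)\ge\alpha\|v\|^2,\qquad \|A(\gamma)\|\le\beta,\qquad \forall\,v\in H,\ \gamma\in\Gamma.\tag{2}$$

We set $\kappa=\beta/\alpha$, $U(\gamma)=A(\gamma)^{-1}f$ and $d\nu=g^2d\mu$, so that $\mathbf u=gU$. The vectors $U(\gamma)$ are called snapshots.

Two consequences of **(2)** will be used. First, if $y=A(\gamma)^{-*}h$, then $(A(\gamma)^{-1}h,h)=(A(\gamma)y,y)\ge\alpha\|y\|^2$ and $\|y\|\ge\|h\|/\beta$. Hence

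$$(A(\gamma)^{-1}h,h)\ \ge\ \frac1\kappa\,\|h\|\,\|A(\gamma)^{-*}h\|\ \ge\ \frac{\|h\|^2}{\beta\kappa}.\tag{3}$$

Second, an affine change of parameter gives $\Gamma=[-1,1]$, and then $\|A_1\|\le\beta$. For $\rho>1$, let $E_\rho$ be the ellipse $\{(\zeta+\zeta^{-1})/2:|\zeta|=\rho\}$. The distance from its points to $\Gamma$ lies between $(\rho-1)^2/(2\rho)$ and $\rho-1$. A Neumann series in the complexification of $H$ gives

$$\|A(z)^{-1}\|\le 2/\alpha\quad\text{on and inside }E_\rho,\quad\text{for }\rho=1+\frac1{2\kappa}.\tag{4}$$

Let $X:L^2_\mu(\Gamma)\to H$ be the Hilbert–Schmidt operator $X\varphi=\int_\Gamma\varphi\,\mathbf u\,d\mu$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The rank of $\mathbf u$ is that of $X$. By Schmidt's theorem,

$$\varepsilon_k:=\min_{\operatorname{rank}\mathbf v\le k}\|\mathbf u-\mathbf v\|=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}\ge\sigma_{k+1}.\tag{5}$$

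When the targeted norm is that of $H$, $\varepsilon_k$ is also the error left by $k$ optimal rank-one TN modes.

A function of rank $k$ can be written $\mathbf s=\sum_{j=1}^k\varphi_j\otimes w_j$. Its parametric space $\Phi=\operatorname{span}\{\varphi_j\}$ and its spatial space $W=\operatorname{span}\{w_j\}$ have dimension $k$ and depend only on $\mathbf s$. We call $\mathbf s$ a *Galerkin mode of rank $k$* if the residual $\mathbf r=\mathbf f-A\mathbf s$ satisfies

$$(\mathbf r(\gamma),w)=0,\qquad\forall\,w\in W,\ \ \mu\text{-a.e. }\gamma\in\Gamma,\tag{6}$$

$$\int_\Gamma\varphi\,\mathbf r\,d\mu=0,\qquad\forall\,\varphi\in\Phi.\tag{7}$$

For $k=1$ these are the standard PGD equations. For general $k$ they are the equations of the generalized spectral decomposition [4]. When dealing with modes of rank $k\ge1$, we assume throughout that

$$\operatorname{rank}\mathbf u>k.\tag{8}$$

In particular, no subspace of dimension $k$ contains $U(\Gamma)$, and the support of $\nu$ has more than $k$ points.

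## 3 EXISTENCE OF GALERKIN MODES

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$. Let $\mathcal M_k$ be the set of monic polynomials of degree $k$ with all their zeros in $\Gamma$. For $\omega\in\mathcal M_k$, we denote by $W_\omega$ the span of the derivatives $U^{(i)}(t)$, where $t$ is a zero of $\omega$ and $i\ge0$ is smaller than its multiplicity.

For $p\in\mathcal P_k$, let $L_p$ be the Hermite interpolant of $pU$ at the zeros of $\omega$. It has degree at most $k-1$ and its coefficients lie in $W_\omega$. Because $A$ is affine, $A(pU-L_p)=pf-AL_p$ is a polynomial of degree at most $k$, and it is divisible by $\omega$. Thus there is a vector $h_p\in H$, linear in $p$ and independent of $\gamma$, such that

$$pf-AL_p=\omega\,h_p,\qquad\text{that is,}\qquad pU-L_p=\omega\,A^{-1}h_p.\tag{9}$$

**Lemma 1** Assume **(1)**, **(2)** and **(8)**, and let $\omega\in\mathcal M_k$.

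i) The map $p\mapsto h_p$ is injective, and $\dim W_\omega=k$.

ii) There is a unique $q=q_\omega\in\mathcal P_k$ with $h_q\perp W_\omega$ and $q(\gamma_-)=1$. It is positive on $\Gamma$, depends continuously on $\omega$, and satisfies

$$\frac{|p(\gamma)|}{q(\gamma)}\le\kappa\,\frac{\|h_p\|}{\|h_q\|},\qquad\forall\,p\in\mathcal P_k,\ \gamma\in\Gamma.\tag{10}$$

iii) The Galerkin approximation of $\mathbf u$ in $L^2_\mu(\Gamma;W_\omega)$ and its residual are

$$\mathbf s_\omega=\frac{gL_q}{q},\qquad \mathbf r_\omega=\frac{g\,\omega}{q}\otimes h_q.\tag{11}$$

The function $\mathbf s_\omega$ has rank $k$, spatial space $W_\omega$ and parametric space $\Phi_\omega=(g/q)\,\mathcal P_{k-1}$.

iv) The polynomial $q$ is proportional to the determinant $D(\gamma)$ of the compression of $A(\gamma)$ to $W_\omega$.

**Proof** i) If $h_p=0$ with $p\ne0$, then $U=L_p/p$ away from the zeros of $p$. By continuity $U(\Gamma)\subset W_\omega$, which contradicts **(8)**. For $p\in\mathcal P_{k-1}$, let $\ell_p\in W_\omega$ be the coefficient of $\gamma^{k-1}$ in $L_p$. The coefficients of $\gamma^k$ in **(9)** give $h_p=-A_1\ell_p$. So $p\mapsto\ell_p$ is injective. As $\dim W_\omega\le k$, it is an isomorphism from $\mathcal P_{k-1}$ onto $W_\omega$.

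ii) The condition $h_q\perp W_\omega$ consists of $k$ homogeneous equations in $k+1$ unknowns. Let $q$ be any non-zero solution. By **(9)**,

$$\omega\,A^{-1}(q\,h_p-p\,h_q)=pL_q-qL_p\in W_\omega .$$

We take the inner product with $h_q$ and divide by $\omega$. By continuity, we obtain on all of $\Gamma$

$$q(\gamma)\,\big(A(\gamma)^{-1}h_p,h_q\big)=p(\gamma)\,\big(A(\gamma)^{-1}h_q,h_q\big).\tag{12}$$

For $p=1$ the right-hand side is positive, so $q$ has no zero in $\Gamma$. Since no non-zero solution vanishes at $\gamma_-$, the solutions form a line. This proves existence, uniqueness and positivity.

The normalized $q$ solves the non-singular square system $q(\gamma_-)=1$, $(h_q,\ell_p)=0$ for $p\in\mathcal P_{k-1}$. Its coefficients are continuous in $\omega$, because Hermite interpolants of analytic functions depend continuously on the nodes. Hence $q$ is continuous in $\omega$.

Finally, the left-hand side of **(12)** has modulus at most $q(\gamma)\|h_p\|\,\|A(\gamma)^{-*}h_q\|$. The first inequality in **(3)** then gives **(10)**.

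iii) Dividing **(9)**, with $p=q$, by $q$ gives a residual orthogonal to $W_\omega$. This proves **(11)**. Since $q$ does not vanish at the nodes, the Hermite data of $qU$ span $W_\omega$. The $k$ coefficients of $L_q$ therefore form a basis of $W_\omega$. The functions $g\gamma^j/q$, $0\le j<k$, are independent by **(8)**.

iv) By Cramer's rule for the Galerkin system, $DL_q/q$ is a polynomial of degree at most $k-1$. It interpolates $DU$, so it equals $L_D$. Then **(9)** gives $h_D=(D/q)h_q\perp W_\omega$, and ii) applies. ∎

For $\omega\in\mathcal M_k$, we define $T\omega$ as the monic orthogonal polynomial of degree $k$ for the measure $q_\omega^{-2}d\nu$. It has $k$ simple zeros in $\Gamma$. By Lemma 1, $T$ is a continuous map from $\mathcal M_k$ into itself.

**Lemma 2** Let $\Phi\subset L^2_\mu(\Gamma)$ have dimension $k$. Choose an orthonormal basis $\{\psi_j\}$ of $\Phi$ such that $\int_\Gamma\gamma\,\psi_i\psi_j\,d\mu=t_j\delta_{ij}$. Then $t_j\in\Gamma$, and the Galerkin approximation of $\mathbf u$ in $\Phi\otimes H$ is

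$$\sum_{j=1}^k\Big(\int_\Gamma g\,\psi_j\,d\mu\Big)\,\psi_j\otimes U(t_j).\tag{13}$$

If $\Phi=\Phi_\omega$, the spatial space of this function is $W_{T\omega}$.

**Proof** Such a basis exists by the spectral theorem, and $t_j$ is the mean of the probability measure $\psi_j^2d\mu$. The Galerkin equations for $\sum_j\psi_j\otimes z_j$ decouple into $A(t_j)z_j=(\int_\Gamma g\psi_j\,d\mu)f$, which is **(13)**.

Let $\Phi=\Phi_\omega$ and $q=q_\omega$. Consider the Gauss rule for $q^{-2}d\nu$. Its nodes $t_j$ are the zeros of $T\omega$, its weights $m_j$ are positive, and it is exact on $\mathcal P_{2k-1}$. If $l_j$ are the Lagrange polynomials of these nodes, then $\psi_j=m_j^{-1/2}g\,l_j/q$ is a basis of the required kind. Moreover,

$$\int_\Gamma g\,\psi_j\,d\mu=m_j^{-1/2}\int_\Gamma q\,l_j\,\frac{d\nu}{q^2}=m_j^{1/2}q(t_j)\ne0.\qquad∎$$

**Theorem 3.1** Under **(1)**, **(2)** and **(8)**, the Galerkin modes of rank $k$ are exactly the functions $\mathbf s_\omega$ with $T\omega=\omega$. At least one exists.

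**Proof** Let $\mathbf s$ be a mode. By **(7)** it has the form **(13)**. As $\dim W=k$, the $t_j$ are distinct and $W=W_\omega$ for $\omega=\prod_j(\gamma-t_j)$. Then **(6)** gives $\mathbf s=\mathbf s_\omega$.

Every $\mathbf s_\omega$ satisfies **(6)**. By **(11)**, and since $h_q\neq0$, it satisfies **(7)** if and only if $\int_\Gamma p\,\omega\,q_\omega^{-2}d\nu=0$ for all $p\in\mathcal P_{k-1}$. This means $T\omega=\omega$.

The set $\mathcal M_k$ is homeomorphic to the simplex $\gamma_-\le t_1\le\dots\le t_k\le\gamma_+$, so Brouwer's theorem provides a fixed point. ∎

## 4 QUASI-OPTIMALITY OF GALERKIN MODES

We first prove an estimate that also covers the iterates of Section 7. Writing $\operatorname{osc}=\max-\min$, let

$$d(\omega,\tilde\omega)=\operatorname*{osc}_\Gamma\,\log\frac{q_\omega}{q_{\tilde\omega}}.$$

**Proposition 1** Assume **(1)**, **(2)** and **(8)**. If $\tilde\omega\in\mathcal M_k$ and $\omega=T\tilde\omega$, then

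$$\|\mathbf r_\omega\|\le e^{d(\omega,\tilde\omega)}\,\beta\kappa^2\,\sigma_{k+1}.\tag{14}$$

**Proof** We construct a space of dimension $k+1$ on which $X$ is bounded below by a multiple of $\|\mathbf r_\omega\|$. Let $q=q_\omega$ and $\theta=q_{\tilde\omega}$, and let $L_p,h_p$ refer to $\omega$. Define

$$N^2=\int_\Gamma\frac{\omega^2}{\theta^2}\,d\nu>0,\qquad \varphi_p=\frac{g\,\omega\,p}{\theta^2},\quad p\in\mathcal P_k.$$

The polynomial $\omega$ is orthogonal to $\mathcal P_{k-1}$ for $\theta^{-2}d\nu$, and $L_p$ has degree at most $k-1$. Hence, by **(9)**,

$$X\varphi_p=\int_\Gamma\omega\,pU\,\frac{d\nu}{\theta^2}=\int_\Gamma\omega\,(pU-L_p)\,\frac{d\nu}{\theta^2}=\int_\Gamma\frac{\omega^2}{\theta^2}\,A^{-1}h_p\,d\nu .$$

The weight in the last integral is non-negative. Taking the inner product with $h_p$ and using **(3)**, we get

$$\|X\varphi_p\|\ge\frac{N^2}{\beta\kappa}\,\|h_p\|.\tag{15}$$

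By Lemma 1 i), this implies that the functions $\varphi_p$ form a space of dimension $k+1$. On the other hand, **(10)** gives

$$\|\varphi_p\|\le N\max_\Gamma\frac{|p|}{\theta}\le N\kappa\,\frac{\|h_p\|}{\|h_q\|}\,\max_\Gamma\frac q\theta .\tag{16}$$

The max–min principle for singular values, with **(15)** and **(16)**, yields

$$\sigma_{k+1}\ge\frac{N\|h_q\|}{\beta\kappa^2\,\max_\Gamma(q/\theta)} .$$

By **(11)**, $\|\mathbf r_\omega\|\le N\|h_q\|\max_\Gamma(\theta/q)$. The product of the two maxima is $e^{d(\omega,\tilde\omega)}$, which proves **(14)**. ∎

**Theorem 4.1** Under **(1)**, **(2)** and **(8)**, every Galerkin mode $\mathbf s$ of rank $k$ satisfies

$$\|\mathbf f-A\mathbf s\|\le\beta\kappa^2\sigma_{k+1},\qquad \|\mathbf u-\mathbf s\|\le\kappa^3\sigma_{k+1}\le\kappa^3\varepsilon_k.\tag{17}$$

For every $\kappa\ge\sqrt2$, there is a problem with a mode of rank one such that

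$$\|\mathbf f-A\mathbf s\|=\beta\kappa\sqrt{\kappa^2-1}\;\sigma_2,\qquad \|\mathbf u-\mathbf s\|=\kappa\sqrt{\kappa^2-1}\;\varepsilon_1 .$$

In particular, the constant $\beta\kappa^2$ is asymptotically sharp as $\kappa\to\infty$.

**Proof** By Theorem 3.1, we may take $\tilde\omega=\omega$ in Proposition 1. The error bound follows from $\alpha\|\mathbf u-\mathbf s\|\le\|\mathbf f-A\mathbf s\|$.

For the example, take $H=\mathbb R^2$, $\Gamma=[-1,1]$, $\mu=(\delta_{-1}+\delta_1)/2$, $g=1$ and $\|f\|=1$. Let $A(\gamma)=I+\gamma\lambda J$, where $J$ is the rotation by a right angle and $\lambda\ge1$. Then $\alpha=1$ and $\beta=\kappa=\sqrt{1+\lambda^2}$. At $\gamma=\pm1$ we have $\mathbf u=\kappa^{-2}(f-\gamma\lambda Jf)$, so $\sigma_2=\varepsilon_1=\kappa^{-2}$. The function $\mathbf s=1\otimes f$ has residual $-\lambda\gamma Jf$ and is therefore a mode. Its residual has norm $\lambda$, and its error has norm $\lambda/\kappa$. ∎

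**Remark 1** *The symmetrized equations do not have this property. With the norm of $H$ as targeted norm, the optimality conditions (29)–(30) of [8] read $X\varphi=\|\varphi\|^2w$ and $X^*w=\|w\|^2\varphi$. Every term of the singular value decomposition solves them. The second term leaves an error of at least $\sigma_1$, and $\sigma_1/\varepsilon_1$ is not bounded in terms of $\kappa$: let $\lambda\to0$ in the example above.*

**Remark 2** *Neither structural hypothesis in* **(1)** *can be dropped. For $A=I$ and a load of rank two, both singular terms are modes, and the argument of Remark 1 applies. For a quadratic dependence on $\gamma$, take $H=\mathbb R^3$, Lebesgue measure on $[-1,1]$, $\mathbf f=e_1$ and*

$$A(\gamma)v=v-(v,e_1)\big(\tfrac12P_1(\gamma)e_2+\epsilon P_2(\gamma)e_3\big),\qquad 0<\epsilon\le\tfrac14,$$

*where $P_j$ are the Legendre polynomials. Then $\kappa\le4$ and $\mathbf u=e_1+\frac12P_1e_2+\epsilon P_2e_3$. The function $e_1+\epsilon P_2e_3$ is a mode of rank two, whose residual and error both equal $\frac12P_1e_2$, while $\varepsilon_2=O(\epsilon)$. Replacing $P_1,P_2$ by independent parameters in $[-1,1]$ gives an affine counterexample with two parameters.*

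## 5 CONVERGENCE OF THE DEFLATION ALGORITHM

We fix $k\ge1$ and write $\mathbf r_n=\mathbf f-A\mathbf u_n$.

**Initialization:** $\mathbf u_0=0$.

**Iteration:** If $\mathbf u-\mathbf u_{n-1}$ has rank at most $k$, take it as the last mode, so that $\mathbf u_m=\mathbf u$ for $m\ge n$. Otherwise, set $\mathbf u_n=\mathbf u_{n-1}+\mathbf s_n$, where $\mathbf s_n$ is any Galerkin mode of rank $k$ for the load $\mathbf r_{n-1}$.

By **(11)**, each residual is again a single tensor product, $\mathbf r_n=g_n\otimes f_n$. Theorem 3.1 thus applies at every step, and the algorithm never breaks down. For $k=1$ it is the standard PGD.

A convection–diffusion operator, written in the inner product of its diffusion part, has the form $I+\gamma C$, where $\gamma$ is the Péclet number. We consider the hypothesis

$$A(\gamma)=I+\gamma C,\qquad (Cv,v)\ge0\quad\forall\,v\in H,\qquad\gamma_->0,\tag{18}$$

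under which we take $\alpha=1$ and set $R=\gamma_+/\gamma_-$. We denote by $\chi_k$ the Chebyshev polynomial of degree $k$.

**Theorem 5.1** Assume **(1)** and **(18)**. For every $k\ge1$ and every choice of the modes,

$$\|\mathbf u-\mathbf u_n\|\le\sqrt R\;\chi_k\!\left(\frac{R+1}{R-1}\right)^{-n}\|\mathbf f\|.\tag{19}$$

In particular, the standard PGD converges with ratio at most $(R-1)/(R+1)$, whatever the norm of $C$.

**Proof** Consider one step, with load $g\otimes f$ and mode $\mathbf s_\omega$. Formula **(11)** does not depend on the normalization of $q$, so by Lemma 1 iv) we may take $q=D$. Then $q(0)=1$. For $\gamma\ge0$ the singular values of the compression of $I+\gamma C$ are at least one, so $q\ge1$ on $\Gamma$.

Since $\gamma_->0$, we have $\omega(0)\ne0$. We write the new residual as $g_1\otimes f_1$, with

$$P=\frac{\omega}{\omega(0)},\qquad g_1=\frac{gP}{q},\qquad f_1=\omega(0)\,h_q .$$

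The first identity in **(9)** is polynomial, so it also holds at $\gamma=0$, where it reads $f=L_q(0)+f_1$. This decomposition is orthogonal. Hence $\|f_1\|\le\|f\|$.

Let $Q\in\mathcal P_k$ with $Q(0)=1$. Then $(Q-P)/\gamma\in\mathcal P_{k-1}$. As $T\omega=\omega$, the polynomials $P$ and $Q-P$ are orthogonal for the positive measure $\gamma^{-1}q^{-2}d\nu$. Therefore,

$$\int_\Gamma g_1^2\,\frac{d\mu}\gamma=\int_\Gamma\frac{P^2}{q^2}\,\frac{d\nu}{\gamma}\le\int_\Gamma\frac{Q^2}{q^2}\,\frac{d\nu}{\gamma}\le\max_\Gamma Q^2\int_\Gamma g^2\,\frac{d\mu}\gamma .$$

The shifted Chebyshev polynomial gives $\max_\Gamma|Q|=\chi_k\big(\frac{R+1}{R-1}\big)^{-1}$. So each step multiplies $\|\gamma^{-1/2}\mathbf r_n\|$ by at most this number. We conclude with

$$\|\mathbf u-\mathbf u_n\|\le\gamma_+^{1/2}\|\gamma^{-1/2}\mathbf r_n\|,\qquad\|\gamma^{-1/2}\mathbf f\|\le\gamma_-^{-1/2}\|\mathbf f\|.\qquad∎$$

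For large $k$, Theorem 4.1 can be combined with standard upper bounds on $\varepsilon_k$. We use the following form of Zolotarev's estimate (see [18]): if $\gamma_->0$, there are $t_1,\dots,t_k\in\Gamma$ such that

$$\max_{\gamma\in\Gamma}\prod_{j=1}^k\left|\frac{\gamma-t_j}{\gamma+t_j}\right|\le z_k:=2\exp\left(-\frac{\pi^2k}{2\log(4R)}\right).\tag{20}$$

**Corollary 1** i) Under **(1)** and **(2)** alone, deflation with modes of rank $k>1+3\kappa\log(8\kappa^4)$ converges geometrically.

ii) Under **(1)**, **(8)** and **(18)**, we have $\varepsilon_k\le z_k\|\mathbf f\|$, and every mode of rank $k$ has error at most $\kappa^3z_k\|\mathbf f\|$.

**Proof** i) Take $\Gamma=[-1,1]$ and $\rho=1+1/(2\kappa)$. By **(4)**, the $j$th Chebyshev coefficient of $U$ has norm at most $4\alpha^{-1}\rho^{-j}\|f\|$. Summing over $j\ge k$ gives $\varepsilon_k\le8\kappa\alpha^{-1}\rho^{1-k}\|\mathbf f\|$. This holds for every separable load, so **(17)** gives $\|\mathbf r_n\|\le8\kappa^4\rho^{1-k}\|\mathbf r_{n-1}\|$. The factor is smaller than one because $\log\rho\ge1/(3\kappa)$.

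ii) For $t>0$, we have the ADI identity

$$f-A(\gamma)\,\frac{2t}{\gamma+t}\,U(t)=\frac{\gamma-t}{\gamma+t}\,(I-tC)(I+tC)^{-1}f .$$

By **(18)**, $(I-tC)(I+tC)^{-1}$ has norm at most one. Applying the identity to the successive residuals, with the points of **(20)**, produces a function of rank at most $k$ whose residual has norm at most $z_k\|\mathbf f\|$. This bounds $\varepsilon_k$, and **(17)** gives the rest. ∎

## 6 THE ASYMPTOTIC RATE OF THE RANK-ONE PGD

In this section $A(\gamma)=I+\gamma C$ with $C^*=-C$, as for a divergence-free wind with Dirichlet conditions. Then **(2)** holds on any interval, including those on which $\gamma$ changes sign. We write $\Gamma=[c-b,c+b]$.

We measure the strength of the convection by the largest point $\lambda$ in the support of the spectral measure $m_f$ of $(C^*C)^{1/2}$ associated with $f$. Multiplying the wind by a positive constant multiplies $\lambda$ by that constant.

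We use a theorem of Akaike [19], extended to general measures by Pronzato, Wynn and Zhigljavsky [20]. Let $\nu_0$ be a probability measure whose support has endpoints $\gamma_-<\gamma_+$. Define

$$d\nu_n=v_n^{-2}(\gamma-t_n)^2\,d\nu_{n-1},\tag{21}$$

where $t_n$ and $v_n^2$ are the mean and variance of $\nu_{n-1}$. Then, for some $p\in(0,1)$, the measures $\nu_{2n}$ converge weakly to $p\delta_{\gamma_-}+(1-p)\delta_{\gamma_+}$, and the measures $\nu_{2n+1}$ to $(1-p)\delta_{\gamma_-}+p\delta_{\gamma_+}$. The result is stated there for $\gamma_->0$, but **(21)** commutes with translations.

**Theorem 6.1** Assume **(1)** with $A(\gamma)=I+\gamma C$, $C^*=-C$, $Cf\ne0$ and $\operatorname{supp}\nu=\Gamma$. Then the modes of the rank-one PGD are unique. There is $\xi\in[0,b/\sqrt2]$, depending only on $\nu$, such that

$$\lim_{n\to\infty}\|\mathbf u-\mathbf u_n\|^{1/n}=\Delta:=\frac{\lambda\sqrt{b^2-\xi^2}}{\big[(1+\lambda^2(c-\xi)^2)(1+\lambda^2(c+\xi)^2)\big]^{1/4}} .\tag{22}$$

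Let $\Delta_\infty$ be the limit of $\Delta$ as $\lambda\to\infty$.

i) If $\gamma_-\ge0$, then $\Delta<1$ for all $\lambda$, and $\Delta_\infty^2\ge1-8\gamma_-/\gamma_+$.

ii) If $\gamma_-<0<\gamma_+$ and $c\ne0$, the error grows exponentially whenever $\lambda$ is large enough.

iii) If $\nu$ is symmetric about $c$, then $\xi=0$. In this case $\Delta_\infty=(R-1)/(R+1)$ when $\gamma_->0$. When $\gamma_-<0<\gamma_+$, we have $\Delta>1$ exactly if $\lambda^2|\gamma_-\gamma_+|>1$.

**Proof** Since $(Cw,w)=0$, Lemma 1 iv) gives $q_\omega=1$ for $k=1$. So $T$ is constant and the mode is unique. By **(9)** and **(11)**,

$$g_n=(\gamma-t_n)\,g_{n-1},\qquad f_n=-C(I+t_nC)^{-1}f_{n-1},$$

where $t_n$ is the mean of $\nu_{n-1}:=g_{n-1}^2\mu/\|g_{n-1}\|^2$.

The recursion never stops. Indeed, each $\nu_n$ has full support, and $Cf_n\neq0$ by induction, because $\ker C^2=\ker C$. If $\mathbf u-\mathbf u_n$ had rank at most one, the vectors $A(\gamma)^{-1}f_n$ would lie on one line. Then $f_n$ would be a real eigenvector of $C$, which forces $Cf_n=0$.

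The measures $\nu_n$ satisfy **(21)**, with $v_n=\|g_n\|/\|g_{n-1}\|$. Put $\xi=b|1-2p|$. By the theorem quoted above, the even and odd subsequences of $t_n$ tend to $c-\xi$ and $c+\xi$, in some order, and $v_n^2\to b^2-\xi^2$. Hence

$$\|g_n\|^{1/n}\to\sqrt{b^2-\xi^2}.\tag{23}$$

Moreover, uniformly on $\Gamma$,

$$\frac{d\nu_{n+2}}{d\nu_n}\to\left(\frac{(\gamma-c)^2-\xi^2}{b^2-\xi^2}\right)^2.$$

If $\xi^2>b^2/2$, this limit would exceed one near $c$. The positive mass of a small neighborhood of $c$ would then grow without bound. Thus $\xi^2\le b^2/2$.

By the spectral theorem,

$$\|f_n\|^2=\int_{[0,\lambda]}\prod_{j=1}^n\frac{y^2}{1+t_j^2y^2}\,dm_f(y).$$

Each factor increases with $y$. We bound the integral above by evaluating the integrand at $\lambda$, and below by restricting it to $[\lambda-\epsilon,\lambda]$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\|f_n\|^{1/n}\to\Delta/\sqrt{b^2-\xi^2}$. Together with **(23)** and $\|\mathbf r_n\|/\beta\le\|\mathbf u-\mathbf u_n\|\le\|\mathbf r_n\|$, this proves **(22)**.

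The number $\Delta$ increases strictly with $\lambda$, and

$$\Delta_\infty^2=\frac{b^2-\xi^2}{|c^2-\xi^2|}\in(0,\infty].$$

In case i) we have $c\ge b$. So $\Delta_\infty^2=1-\gamma_-\gamma_+/(c^2-\xi^2)\le1$, and $c^2-\xi^2\ge c^2/2\ge\gamma_+^2/8$.

In case ii) we have $0<|c|<b$. Then $b^2-\xi^2>c^2-\xi^2$ and $b^2-\xi^2\ge\xi^2>\xi^2-c^2$, so $\Delta_\infty>1$.

In case iii), induction gives $t_n=c$ for all $n$. Thus $\xi=0$ and $\Delta=\lambda b/\sqrt{1+\lambda^2c^2}$, from which both claims follow. ∎

Part iii) shows that the ratio in Theorem 5.1 is sharp for $k=1$. By part i), for large $R$ and strong skew-symmetric convection, the rank-one PGD asymptotically needs of the order of $R$ modes to gain one digit. The bound of Corollary 1 ii) for a single mode gains a digit each time its rank increases by $O(\log R)$.

## 7 COMPUTATION OF THE MODES

The power iteration for modes of rank $k$ is the subspace iteration of [4].

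**Initialization:** Choose $\omega^0\in\mathcal M_k$ and set $W^0=W_{\omega^0}$. For example, $W^0$ may be spanned by the snapshots at any $k$ distinct points.

**Iteration:** Compute the Galerkin approximation $\mathbf s^n$ of $\mathbf u$ in $L^2_\mu(\Gamma;W^n)$, with parametric space $\Phi^n$. Then compute the Galerkin approximation in $\Phi^n\otimes H$, and let $W^{n+1}$ be its spatial space.

By Lemmas 1 and 2, the rank never drops, and $\mathbf s^n=\mathbf s_{\omega^n}$ with $\omega^{n+1}=T\omega^n$. By **(13)**, one sweep requires $k$ solves in $H$.

**Remark 3** *The iteration need not converge, even locally. Take $H=\mathbb R^2$, $\Gamma=[-1,1]$, $\mu=(\delta_{-1}+\delta_1)/2$, $\mathbf f=e_1$, $k=1$ and*

$$A(\gamma)=\begin{pmatrix}1&2\gamma\\-\gamma&1\end{pmatrix}.$$

*The snapshot $U(t)$ is parallel to $(1,t)$, so $q$ is proportional to $1+\tau\gamma$ with $\tau=t/(1+t^2)$. The next node is $-2\tau/(1+\tau^2)$. The only fixed point is $t=0$, the derivative there is $-2$, and no other point is mapped to $0$. Hence the iteration fails to converge from every $t\ne0$.*

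Convergence is not needed for accuracy, because $T$ contracts up to an additive constant that does not depend on $k$.

**Lemma 3** Under **(1)**, **(2)** and **(8)**, for all $\omega,\tilde\omega\in\mathcal M_k$,

$$d(T\omega,T\tilde\omega)\le\Big(1-\frac1{11\kappa}\Big)\,d(\omega,\tilde\omega)+8\log(5\kappa).\tag{24}$$

**Proof** We may take $\Gamma=[-1,1]$. Let $\eta=T\omega$ and $\tilde\eta=T\tilde\omega$. The function $F=\log|\tilde\eta/\eta|$ is harmonic outside $\Gamma$, including at infinity, where it vanishes. Set $\rho_1=1+1/(4\kappa)$ and $\rho_2=1+1/(2\kappa)$.

*Step 1: from $\Gamma$ to $E_{\rho_1}$.* Let $dm=q_\omega^{-2}d\nu$ and $d\tilde m=q_{\tilde\omega}^{-2}d\nu$, with $L^2$ norms $\|\cdot\|_m$ and $\|\cdot\|_{\tilde m}$. Fix $z\in E_{\rho_1}$. The quotient $(\tilde\eta(z)\eta(\gamma)-\eta(z)\tilde\eta(\gamma))/(z-\gamma)$ is a polynomial in $\gamma$ of degree less than $k$. Its orthogonality to $\eta$ gives the classical identity

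$$\frac{\tilde\eta(z)}{\eta(z)}\int_\Gamma\frac{\eta^2\,dm}{z-\gamma}=\int_\Gamma\frac{\eta\,\tilde\eta\,dm}{z-\gamma}.\tag{25}$$

Let $x$ be the point of $\Gamma$ nearest to $z$, so that $\delta:=|z-x|\ge1/(40\kappa^2)$. Put $B^2=\int_\Gamma\eta^2|z-\gamma|^{-2}dm$. By convexity of $\Gamma$,

$$\operatorname{Re}\frac{z-x}{z-\gamma}\ge\frac{\delta^2}{|z-\gamma|^2},\qquad\forall\,\gamma\in\Gamma.$$

So the integral on the left of **(25)** has modulus at least $\delta B^2$. The one on the right has modulus at most $B\|\tilde\eta\|_m$. Since $B\ge\|\eta\|_m/(\delta+2)$,

$$\left|\frac{\tilde\eta(z)}{\eta(z)}\right|\le\Big(1+\frac2\delta\Big)\frac{\|\tilde\eta\|_m}{\|\eta\|_m}\le81\kappa^2\,\frac{\|\tilde\eta\|_{\tilde m}}{\|\eta\|_m}\,\max_\Gamma\frac{q_{\tilde\omega}}{q_\omega}.$$

We take the maximum over $z$ and multiply by the same estimate with $\omega$ and $\tilde\omega$ exchanged. The norms cancel, and

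$$\operatorname*{osc}_{E_{\rho_1}}F\le d(\omega,\tilde\omega)+2\log(81\kappa^2).\tag{26}$$

*Step 2: from $E_{\rho_1}$ to $E_{\rho_2}$.* The functions $\max_{E_{\rho_1}}F-F$ and $F-\min_{E_{\rho_1}}F$ are non-negative and harmonic outside $E_{\rho_1}$. We apply Harnack's inequality in the variable $\zeta$. On $E_{\rho_2}$, each function is at least $(\rho_2-\rho_1)/(\rho_2+\rho_1)=1/(8\kappa+3)$ times its value at infinity. Adding the two bounds gives

$$\operatorname*{osc}_{E_{\rho_2}}F\le\Big(1-\frac1{11\kappa}\Big)\operatorname*{osc}_{E_{\rho_1}}F.\tag{27}$$

*Step 3: from $E_{\rho_2}$ back to $\Gamma$.* Let $L_p,h_p$ refer to $\eta$, and $\tilde L_p,\tilde h_p$ to $\tilde\eta$. By **(9)**,

$$\eta\,h_p-\tilde\eta\,\tilde h_p=A\,(\tilde L_p-L_p).$$

Hence $h_p-\tilde h_p=A_1\ell$, where $\ell$ is the coefficient of $\gamma^{k-1}$ in $\tilde L_p-L_p$. As $A(z)^{-1}$ is holomorphic on and inside $E_{\rho_2}$,

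$$\ell=\frac1{2\pi i}\oint_{E_{\rho_2}}\frac{\tilde L_p-L_p}{\eta}\,dz=-\frac1{2\pi i}\oint_{E_{\rho_2}}\frac{\tilde\eta}{\eta}\,A(z)^{-1}\tilde h_p\,dz .$$

Let $M=\max_{E_{\rho_2}}|\tilde\eta/\eta|$. The maximum principle gives $M\ge1$. The contour has length at most $3\pi$, so **(4)** yields

$$\|h_p\|\le(1+3\kappa M)\|\tilde h_p\|\le4\kappa M\|\tilde h_p\|.$$

We insert this bound into **(10)** with $p=q_{\tilde\eta}$:

$$\max_\Gamma\frac{q_{\tilde\eta}}{q_\eta}\le4\kappa^2M\,\frac{\|\tilde h_{q_{\tilde\eta}}\|}{\|h_{q_\eta}\|}.$$

Exchanging $\eta$ and $\tilde\eta$ and multiplying, we obtain

$$d(\eta,\tilde\eta)\le\operatorname*{osc}_{E_{\rho_2}}F+2\log(4\kappa^2).\tag{28}$$

Estimates **(26)**–**(28)** imply **(24)**, because $2\log(324\kappa^4)\le8\log(5\kappa)$. ∎

**Theorem 7.1** Assume **(1)**, **(2)** and **(8)**. For every $\omega^0\in\mathcal M_k$ and every $n\ge1+11\kappa\log k$,

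$$\|\mathbf u-\mathbf s^n\|\le K(\kappa)\,\sigma_{k+1},\qquad K(\kappa)=\kappa^3(5\kappa)^{90\kappa}.$$

**Proof** Let $d_n=d(\omega^{n+1},\omega^n)$. The determinant in Lemma 1 iv) has modulus between $\alpha^k$ and $\beta^k$, so $d_0\le2k\log\kappa$. Lemma 3 gives

$$d_{n-1}\le2k\,e^{-(n-1)/(11\kappa)}\log\kappa+88\kappa\log(5\kappa)\le90\kappa\log(5\kappa).$$

By Proposition 1, $\|\mathbf u-\mathbf s^n\|\le e^{d_{n-1}}\kappa^3\sigma_{k+1}$. ∎

**Remark 4** *The constant $K(\kappa)$ is too large for practical use. Its interest is that it does not depend on $k$, $\mu$, the load or the dimension of $H$. The bound $e^{d_{n-1}}\kappa^3\sigma_{k+1}$ holds for every $n\ge1$, and $d_{n-1}$ can be computed from two reduced $k\times k$ matrix pencils. It certifies an iterate a posteriori.*

## 8 APPLICATION TO THE CONVECTION–DIFFUSION TEST

The problem computed in [8] is

$$\gamma u'-u''=\frac{\gamma}{500}\ \text{ in }(0,10),\qquad u(0)=1,\quad u'(10)=0,\qquad\gamma\in[2.5,50].$$

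We subtract the constant function $1$ and work in $H=\{v\in H^1(0,10):v(0)=0\}$, with inner product $\int_0^{10}w'v'$. Then $(Cw,v)=\int_0^{10}w'v$, so $(Cv,v)=v(10)^2/2\ge0$. The load is separable, with $g(\gamma)=\gamma$. Hence **(1)** and **(18)** hold with $R=20$. They remain valid for any conforming finite element space and any positive quadrature rule on $\Gamma$.

By Theorem 5.1, the standard PGD with exactly computed modes never breaks down, and

$$\|\mathbf u-\mathbf u_n\|\le\sqrt{20}\,(19/21)^n\,\|\mathbf f\|\le\sqrt{20}\,e^{-0.1\,n}\|\mathbf f\|.$$

By Corollary 1, $k$ optimal TN modes leave an error of at most $2e^{-1.12\,k}\|\mathbf f\|$. The two exponents differ by a factor of about 11, which is comparable to the ratio $94/12$ reported in [8]. These are upper bounds, and they do not predict the individual counts. Theorem 6.1 does not apply directly, since this $C$ is not skew-symmetric.

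Finally, Theorem 4.1 shows that any one unsymmetrized mode of rank $k$ has the accuracy of $k$ TN modes, up to a factor independent of $k$ and of the discretization.

## 9 CONCLUSION

For coercive problems with one affine parameter and a separable load, symmetrization is not needed to obtain quasi-optimal low-rank approximations. Galerkin modes exist, and all of them lie within a factor $\kappa^3$ of the optimum. The power iteration becomes quasi-optimal, with a larger constant, after a number of sweeps that is logarithmic in the rank.

Computing the modes one at a time is more delicate. It converges for every non-negative convection form on a range of positive Péclet numbers. For strong skew-symmetric convection, however, it is as slow as steepest descent, and it can diverge when the wind reverses. Modes of sufficiently high rank restore convergence.

Several points remain open. The residual constant in Theorem 4.1 is asymptotically sharp, but for the error we have only located the optimal power of $\kappa$ between 2 and 3. We do not know whether $K(\kappa)$ can be replaced by a polynomial. The deflation results assume exact modes, and the simplified targeted-norm method of [8] is not covered by our analysis.

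## REFERENCES

1. Le Bris C, Lelièvre T, Maday Y. Results and Questions on a Nonlinear Approximation Approach for Solving High-Dimensional Partial Differential Equations. *Constr Approx* (2009) 30:621–51.
2. Falcó A, Nouy A. A Proper Generalized Decomposition for the Solution of Elliptic Problems in Abstract Form by Using a Functional Eckart–Young Approach. *J Math Anal Appl* (2011) 376:469–80.
3. Azaïez M, Ben Belgacem F, Casado-Díaz J, Chacón Rebollo T, Murat F. A New Algorithm of Proper Generalized Decomposition for Parametric Symmetric Elliptic Problems. *SIAM J Math Anal* (2018) 50:5426–45.
4. Nouy A. Generalized Spectral Decomposition Method for Solving Stochastic Finite Element Equations: Invariant Subspace Problem and Dedicated Algorithms. *Comput Methods Appl Mech Eng* (2008) 197:4718–36.
5. Nouy A. A Priori Model Reduction Through Proper Generalized Decomposition for Solving Time-Dependent Partial Differential Equations. *Comput Methods Appl Mech Eng* (2010) 199:1603–26.
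6. Cancès E, Ehrlacher V, Lelièvre T. Greedy Algorithms for High-Dimensional Non-Symmetric Linear Problems. *ESAIM Proc* (2013) 41:95–131.
7. Billaud-Friess M, Nouy A, Zahm O. A Tensor Approximation Method Based on Ideal Minimal Residual Formulations for the Solution of High-Dimensional Problems. *ESAIM Math Model Numer Anal* (2014) 48:1777–806.
8. Chacón Rebollo T, Gómez Mármol M, Sánchez Muñoz I. Low-Rank Approximations for Parametric Non-Symmetric Elliptic Problems. *Front Phys* (2022) 10:869681.
9. Beckermann B. An Error Analysis for Rational Galerkin Projection Applied to the Sylvester Equation. *SIAM J Numer Anal* (2011) 49:2430–50.
10. Druskin V, Knizhnerman L, Simoncini V. Analysis of the Rational Krylov Subspace and ADI Methods for Solving the Lyapunov Equation. *SIAM J Numer Anal* (2011) 49:1875–98.
11. Flagg GM, Gugercin S. On the ADI Method for the Sylvester Equation and the Optimal-$\mathcal H_2$ Points. *Appl Numer Math* (2013) 64:50–8.
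12. Benner P, Breiten T. Rational Interpolation Methods for Symmetric Sylvester Equations. *Electron Trans Numer Anal* (2014) 42:147–64.
13. Baratchart L, Stahl H, Wielonsky F. Asymptotic Error Estimates for $L^2$ Best Rational Approximants to Markov Functions. *J Approx Theory* (2001) 108:53–96.
14. Kressner D, Sirković P. Truncated Low-Rank Methods for Solving General Linear Matrix Equations. *Numer Linear Algebra Appl* (2015) 22:564–83.
15. Uschmajew A, Vandereycken B. On Critical Points of Quadratic Low-Rank Matrix Optimization Problems. *IMA J Numer Anal* (2020) 40:2626–51.
16. Maday Y, Patera AT, Turinici G. A Priori Convergence Theory for Reduced-Basis Approximations of Single-Parameter Elliptic Partial Differential Equations. *J Sci Comput* (2002) 17:437–46.
17. Hannukainen A, Toresen V. A Priori Error Analysis for One-Parameter Lagrange and POD Reduced Order Methods. arXiv:2609.34865 (2026).
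18. Beckermann B, Townsend A. On the Singular Values of Matrices with Displacement Structure. *SIAM J Matrix Anal Appl* (2017) 38:1227–48.
19. Akaike H. On a Successive Transformation of Probability Distribution and Its Application to the Analysis of the Optimum Gradient Method. *Ann Inst Statist Math* (1959) 11:1–16.
20. Pronzato L, Wynn HP, Zhigljavsky AA. Asymptotic Behaviour of a Family of Gradient Algorithms in $\mathbb R^d$ and Hilbert Spaces. *Math Program* (2006) 107:409–38.
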